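# Asymptotic equivalence for counting processes with Aalen multiplicative intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a counting process with intensity $Y_t\lambda(t)$ is asymptotically equivalent, in Le Cam's sense, to a Gaussian experiment whenever $\lambda$ is bounded away from zero and Hölder of order $s>1/2$. The predictable exposure $Y$ must be of order $n$, but it may depend on the past in any way and need not obey a law of large numbers. Given a crude initial estimate of $\lambda(0)$, counting data and Gaussian data can moreover be converted into one another in real time, with the exposure left exactly unchanged. For $s\le1$ the error is of order $n^{-(2s-1)/(4s+2)}$, which cannot be improved even off-line and with constant exposure. For censored data, Markov processes and other models with concentrated exposure, we identify the limit experiment and find the sharp condition on the fluctuations of $Y$.

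## 1 Introduction

In the model of Aalen (1978), a counting process has intensity $Y_t\lambda(t)$. Here $\lambda$ is an unknown function and $Y$ is an observed predictable process, which we call the *exposure*. The model covers censored lifetimes, transitions of Markov chains and population processes (Andersen et al., 1993).

Much of its nonparametric theory proceeds by analogy with density estimation, as advocated by Lo and Weng (1989). Donnet, Rivoirard, Rousseau and Scricciolo (2014) confirmed the analogy for posterior contraction rates, when $Y$ is of order $n$ and stays close to its mean. Finer results, such as the Bernstein–von Mises theorems of Castillo and van der Pas (2021), have needed separate proofs. We ask whether the analogy holds for all decision problems at once, and whether $Y$ has to be close to its mean.

For constant exposure the answer is known. Nussbaum (1996) proved that density estimation, Poisson intensity estimation and Gaussian white noise are asymptotically equivalent for smoothness $s>1/2$. Brown and Zhang (1998) showed that this threshold is sharp. Brown, Carter, Low and Zhang (2004) gave explicit kernels, and Ray and Schmidt-Hieber (2018) found the exact order of the Le Cam distance.

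Those equivalence proofs use dyadic couplings of Hungarian type, which look at the total count in an interval before deciding what happens inside it. Feedback rules this out, because the exposure needed later in the interval depends on what has been produced earlier. For sequential experiments, Greenshtein (1996) studied exact comparison, and Hirano and Porter (2023) obtained Gaussian limits for local parametric models with finitely many batches. Nonparametric equivalence with random information is known for diffusions, where the noise is already Gaussian (Delattre and Hoffmann, 2002; Dalalyan and Reiß, 2006). We know of no published equivalence theorem for general Aalen models.

Theorem 2.1 shows that the Poisson–Gaussian equivalence can be realized without looking ahead and without changing the exposure, under arbitrary feedback and at the optimal off-line rate. Theorem 2.2 shows that every Aalen experiment with exposure of order $n$ is close to a Gaussian one in Le Cam distance. Section 3 treats deterministic and concentrated exposures. The main proofs are in Section 4, and the intermediate results are proved in Sections 5 and 6.

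Several ingredients are borrowed:

- We use the randomized embedding of Skorokhod (1965). Embeddings and time changes were used for equivalence by Grama and Neumann (2006) and by Genon-Catalot and Larédo (2014).
- Replacing missing observations by draws from an estimate goes back to Le Cam. We use it in the form given by Low and Zhou (2007).
- Sample splitting is used as in Nussbaum (1996).

The new ingredient is a multiscale store of unused observations, which absorbs the randomness of the embedding times. Its dyadic balancing resembles the matching of Ajtai, Komlós and Tusnády (1984).

### 1.1 Notation and set-up

Fix $0<a<b$, $L>0$ and $0<m_1<m_2$. For $0<s\le1$, let $\mathcal H^s$ be the set of functions $\lambda:[0,1]\to[a,b]$ with $|\lambda(t)-\lambda(t')|\le L|t-t'|^s$. Put
$$\rho_n=n^{-(2s-1)/(4s+2)}.$$

In an *Aalen experiment* we observe a random element $U$ of a Polish space at time $0$, and then a counting process $N$ on $[0,1]$ with intensity $Y_t\lambda(t)$. Unless stated otherwise, the law of $U$ does not depend on $\lambda$. The exposure is any predictable functional of $(U,N)$ such that
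$$m_1n\le Y_t\le m_2n. \tag{1.1}$$
The likelihood is proportional to $\exp(\int\log\lambda\,dN-\int\lambda Y\,dt)$. Hence $(N,Y)$ is sufficient, and it does not matter whether all of $U$ is actually observed. The Gaussian counterpart is
$$dZ_t=2\sqrt{\lambda(t)}\,Y_t\,dt+\sqrt{Y_t}\,dW_t, \tag{1.2}$$
where $W$ is a Brownian motion and $Y$ is again chosen predictably.

We define both models on the operational time scale $u=\int_0^tY$. A *design* $\mathbf t$ assigns measurably, to $U$ and a path $x$ on $[0,\infty)$, an absolutely continuous function $u\mapsto t_u(U,x)$ with two properties:

- $t_u$ depends on $x$ only through its restriction to $[0,u]$;
- $t_0=0$, the derivative lies in $[1/(m_2n),1/(m_1n)]$ until $\sigma=\inf\{u:t_u=1\}$, and $t_u=1$ afterwards.

In $\mathcal N(\mathbf t)$ we observe $U$ and, on $[0,\sigma]$, a counting process $\mathsf N$ with intensity $\lambda(t_u(U,\mathsf N))$. In $\mathcal Z(\mathbf t)$ we observe $U$ and, on $[0,\sigma]$,
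$$d\mathsf Z_u=2\sqrt{\lambda(t_u(U,\mathsf Z))}\,du+dW_u .$$
Both laws exist and are unique by Girsanov's theorem, and both processes can be continued beyond $\sigma$. The inverse of $u\mapsto t_u$ is the cumulative exposure. Every Aalen experiment has the form $\mathcal N(\mathbf t)$, as one sees by inverting $\int_0^tY$ from one jump to the next.

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum over Markov kernels of the worst total variation error in simulating $\mathcal F$ from $\mathcal E$. The Le Cam distance $\Delta$ is the larger of the two deficiencies (Le Cam, 1986).

#### Inhomogeneous Poisson processes

This is the case of a deterministic $Y$.

#### Right-censoring and finite state Markov processes

Here $Y$ counts the individuals at risk among $n$ independent ones. The element $U$ holds the censoring times, the randomness driving the other transitions, and the random numbers that select who makes each jump of $N$. The other transition intensities are known and bounded. If an individual has positive probability of remaining at risk throughout $[0,1]$, then (1.1) fails with exponentially small probability. Truncating $Y$ changes the experiment by at most that probability.

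#### Adaptive recruitment

Suppose that the exposure is doubled at an interim analysis if the observed count exceeds a threshold. For $\lambda$ on the decision boundary, $Y/n$ has no deterministic limit. This rule and all more elaborate ones satisfying (1.1) are allowed in Section 2.

## 2 Gaussian equivalence for Aalen counting processes

A *converter* is a measurable map $\Phi(\xi,V,x)$ from input paths $x$ to output paths, such that the output on $[0,u]$ depends on $x$ only through its restriction to $[0,u]$. Here $V$ is an independent random seed, and $\xi\in[a,b]$ is an initial estimate satisfying
$$\big(\mathbb E|\xi-\lambda(0)|^q\big)^{1/q}\le c_q\,n^{-1/4}\qquad\text{for all }q\ge2. \tag{2.1}$$
A preliminary exposure of $\sqrt n$ at time $0$ provides such an estimate. In Theorem 2.1 we regard $\xi$ as a component of $U$, whose law may then depend on $\lambda$.

If $\mathbf t$ is a design for the output, then
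$$(\mathbf t\circ\Phi)_u((U,V),x)=t_u(U,\Phi(\xi,V,x))$$
is a design for the input. Under it, the input and the output have the same exposure, path by path.

**Theorem 2.1.** *Let $1/2<s\le1$. There are converters $\Phi$, from continuous paths to counting paths, and $\Psi$, in the opposite direction, which depend only on $n$ and the fixed constants and have the following properties. For every $\lambda\in\mathcal H^s$, every law of $U$ satisfying (2.1), and every design $\mathbf t$:*

*(i) if the input of $\Phi$ follows $\mathcal Z(\mathbf t\circ\Phi)$, then the joint law of $U$ and the output on $[0,\sigma]$ is within $C\rho_n$, in total variation, of the law of the observation in $\mathcal N(\mathbf t)$;*

*(ii) if the input of $\Psi$ follows $\mathcal N(\mathbf t\circ\Psi)$, then the joint law of $U$ and the output on $[0,\sigma]$ is within $C\rho_n$ of the law of the observation in $\mathcal Z(\mathbf t)$.*

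*The constant $C$ depends only on $s,L,a,b,m_1,m_2$ and $(c_q)$.*

Thus any sequential procedure in one model has a counterpart in the other whose risk differs by at most $C\rho_n$, uniformly over $\mathcal H^s$. The procedure may steer the exposure, make decisions along the way and stop early. The loss, with values in $[0,1]$, may depend on all of these.

The next result compares a fixed pair of experiments in both directions and needs no initial estimate.

**Theorem 2.2.** *Let $1/2<s\le1$. For every Aalen experiment $\mathcal N$ over $\mathcal H^s$ satisfying (1.1), there is a Gaussian experiment $\mathcal Z'$ with predictable exposure such that*
$$\Delta(\mathcal N,\mathcal Z')\le C\rho_n .$$
*The experiment $\mathcal Z'$ spends $2\lceil\rho_n^{-2}\rceil=O(n^{1/3})$ units of exposure at $t=0$ and then follows (1.2) with an exposure $Y'$. This satisfies $\sup_t|Y'_t/\tilde Y_t-1|\le\rho_n$, for a process $\tilde Y$ whose law is within $C\rho_n$ of that of $Y$ under every $\lambda$. The constant $C$ does not depend on the design.*

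**Remark 2.1.** The rate and the condition $s>1/2$ in Theorem 2.1 are sharp, by Corollary 3.1. Keeping the exposure exactly is much stronger than keeping it up to a factor $1+o(1)$, since such a factor can change the experiment (Corollary 3.2(iii)). For arbitrary feedback, we do not claim that the exact exposure of Theorem 2.1 and the two-sided bound of Theorem 2.2 hold for the same pair of experiments.

**Remark 2.2.** Some initial information is necessary in Theorem 2.1. Without it, restricting to constant $\lambda$ and to $u\le1$ would give a zero deficiency between $N(2\sqrt\lambda,1)$ and $\mathrm{Poisson}(\lambda)$. These families have the same Hellinger distances, so a kernel from one to the other would preserve the laws of the likelihood ratios. But those laws are continuous in one family and discrete in the other.

## 3 Illustrations with different families of exposures

### 3.1 Deterministic exposures

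Theorem 2.1 contains the classical equivalence theorem with its sharp rate, and so proves it without a Hungarian construction.

**Corollary 3.1.** *If $1/2<s\le1$ and $Y$ is deterministic and satisfies (1.1), then the Poisson experiment and (1.2) are within Le Cam distance $C\rho_n$ over $\mathcal H^s$. In neither part of Theorem 2.1 can $C\rho_n$ be replaced by $o(\rho_n)$. For $s\le1/2$, no converters have error tending to zero.*

The lower bounds rest on Theorem 3 of Ray and Schmidt-Hieber (2018), which we use in the following form. Let $Y\equiv n$, and let the parameter set contain all probability densities with sufficiently small $s$-Hölder seminorm. Then both deficiencies between the Poisson experiment and (1.2) are at least $c\min(1,\rho_n)$ for large $n$.

### 3.2 Concentrated exposures

Let $(\mathcal N_n)$ be Aalen experiments over $\Theta\subseteq\mathcal H^s$ satisfying (1.1). Suppose that, for functions $y_\lambda$ and $v_n=n^{-\alpha}$ with $\alpha>0$,
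$$\sup_{\lambda\in\Theta}\mathbb E_\lambda\int_0^1|Y_t/n-y_\lambda(t)|^4\,dt\le Cv_n^4. \tag{3.1}$$
This is a uniform analogue of the moment condition of Donnet et al. (2014).

We compare $\mathcal N_n$ with two-stage experiments. The first stage has constant exposure $n_0=m_1n/2$ and yields a possibly randomized estimator $\hat y:[0,1]\to[m_1,m_2]$. The second stage has exposure $n\hat y-n_0$. Write $\mathcal P_n(\hat y)$ when both stages are Poisson and $\mathcal G_n(\hat y)$ when both are Gaussian.

Call $\hat y$ *$\pi_n$-accurate* if, under each $\lambda$, its law is within $\pi_n$ in total variation of a law for which $\mathbb E\int|\hat y-y_\lambda|^4\le Cv_n^4$.

**Corollary 3.2.** *Assume (3.1) and put $\eta_n=v_n\,n^{1/(4s+2)}$.*

*(i) For every $0<s\le1$, the Poisson first stage admits a $0$-accurate estimator. Every $\pi_n$-accurate estimator satisfies $\Delta(\mathcal N_n,\mathcal P_n(\hat y))\le C(\eta_n+\pi_n)$. In particular, two sequences satisfying (3.1) with the same $(y_\lambda)$ are within distance $C\eta_n$.*

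*(ii) If $s>1/2$, the Gaussian first stage admits an $O(\rho_n)$-accurate estimator. Every such estimator satisfies $\Delta(\mathcal N_n,\mathcal G_n(\hat y))\le C(\eta_n+\rho_n)$.*

*(iii) If $v_n=n^{-1/(4s+2)}$, the distance in (ii) need not tend to zero.*

In the censoring and Markov examples, $Y$ is a sum of independent, identically distributed indicator processes. Hence (3.1) holds with $v_n=n^{-1/2}$, and $\eta_n=n^{-s/(2s+1)}$. These models are equivalent to two-stage Poisson experiments at every positive smoothness, and to two-stage white noise experiments above $1/2$.

Part (i) also holds for all non-increasing intensities with values in $[a,b]$, with $\eta_n=v_nn^{1/3}$ and no continuity assumption.

## 4 Proofs

We take $n$ large, since otherwise the bounds are trivial. The symbol $\lesssim$ hides constants that depend only on the fixed constants and on the order of the moment considered.

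In the proofs of the two theorems we assume $b\le1/2$. This is achieved by replacing $(\lambda,Y,Z)$ with $(\lambda/(2b),\,2bY,\,\sqrt{2b}\,Z)$. Let $M=2^J$ satisfy $n^{2s/(2s+1)}\le M<2n^{2s/(2s+1)}$. Then
$$(M/n)^s\asymp M^{-1/2},\qquad n/M^2\asymp\rho_n^2,\qquad M\lesssim n^{2/3},\qquad M^{-1}\lesssim\rho_n^4. \tag{4.1}$$

We use Pinsker's inequality and two standard facts. The Kullback–Leibler divergence between counting processes with intensities $\alpha,\alpha'$ is at most $\mathbb E\int(\alpha-\alpha')^2/\alpha'$. Between Brownian motions with drifts $\beta,\beta'$ it equals $\frac12\mathbb E\int(\beta-\beta')^2$. In both cases the expectation is under the first law.

**One cycle.** Fix a *pilot* $p\in[a,b]$ and draw $\kappa\sim1+\mathrm{Poisson}(p)$. For a continuous path $B$ with $B_0=0$, let $\tau$ be the first time at which
$$p+\sqrt p\,(B_v-2\sqrt p\,v)$$
leaves $(0,\kappa)$, and let $X\in\{0,\kappa\}$ be the exit value. Draw also $X$ independent uniform marks in $(0,1)$. The *outcome* of the cycle is $\omega=(\kappa,B_{\cdot\wedge\tau},\text{marks})$.

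Let $G_{p,\beta}$ be the law of $\omega$ when $B$ is a Brownian motion with non-anticipating drift $\beta_v\in[2\sqrt a,2\sqrt b]$. Under $G_{p,2\sqrt p}$ we have $\mathbb P(X=k)=\mathbb P(\kappa=k)\,p/k$ for $k\ge1$. Therefore $X\sim\mathrm{Poisson}(p)$. Also $\mathbb E\tau=\mathbb E(\kappa-p)=1$.

Let $R_{p,\ell}$ be the law obtained by drawing $X\sim\mathrm{Poisson}(\ell)$ and then drawing $\omega$ from $G_{p,2\sqrt p}(\cdot\mid X)$. The second step does not involve $\ell$.

**Proposition 4.1.** *Let $p,\ell,\ell'\in[a,b]$, and take expectations under $R_{p,\ell}$. For every $q\ge1$ and some $c>0$,*
$$\mathbb E\tau^q\lesssim1,\qquad|\mathbb E\tau-1|\lesssim|\ell-p|,\qquad\mathbb Ee^{-\tau}\le e^{-c}.$$
*Moreover $h^2(R_{p,\ell},R_{p,\ell'})\lesssim(\ell-\ell')^2$, and*
$$h^2(R_{p,\ell},G_{p,\beta})\lesssim(\ell-p)^4+\Big(\mathbb E\sup_{v\le\tau}|\beta_v-2\sqrt\ell|^4\Big)^{1/2}.$$
*For fixed $p$, all these laws are mutually absolutely continuous.*

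**Successive cycles.** Outcomes $\omega_1,\dots,\omega_K$ write an output path in one of two modes. Each mode has a *writing clock* $T_i$ and a *reading clock* $S_i$, with $T_0=S_0=0$.

- *Mode N.* Cycle $i$ writes $X_i$ points in $(i-1,i]$, at the positions given by its marks. Here $T_i=i$ and $S_i=\tau_1+\dots+\tau_i$.
- *Mode Z.* Cycle $i$ appends the increments of its stopped path $B$. Here $T_i=\tau_1+\dots+\tau_i$ and $S_i=i$.

We take $K=\lceil C_0n\rceil$ for a large constant $C_0$, and keep the output constant after $T_K$. Put
$$\mathcal F_i=\sigma(U,\omega_1,\dots,\omega_i),\qquad\lambda_i=\lambda\big(t_{T_{i-1}}(U,\text{output})\big).$$
Then $\lambda_i$ is $\mathcal F_{i-1}$-measurable.

Let $m$ be an integer with $\rho_n^{-2}\le m\le M$. Suppose that $U$ contains an estimate $\xi$ of $\lambda(0)$ whose error is $O(m^{-1/2})$ in every $L^q$. Put $M_i=\min(M,m+i-1)$. The pilot $p_i$ is the projection onto $[a,b]$ of the average of the last $M_i$ terms of
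$$\underbrace{\xi,\dots,\xi}_{m},\,X_1,\dots,X_{i-1}.$$
By (4.1),
$$\sum_{i\le K}M_i^{-2}\lesssim n/M^2+1/m\lesssim\rho_n^2. \tag{4.2}$$

The *reference law* $R$ gives $U$ its own law, and gives $\omega_i$ the conditional law $R_{p_i,\lambda_i}$ given $\mathcal F_{i-1}$. We write $\|\cdot\|_q$ for the norm of $L^q(R)$. Define
$$H_i(l)=\max_{(i-l-1)_+\le k\le k'\le i}\Big|\sum_{k<r\le k'}(\tau_r-1)\Big|.$$

**Proposition 4.2.** *In either mode, for every $q\ge2$:*

*(a) $\|p_i-\lambda_i\|_q\lesssim M_i^{-1/2}$;*

*(b) $\|H_i(l)\|_q\lesssim\sqrt{l+1}+l/\sqrt M$;*

*(c) $R(\tau_{k+1}+\dots+\tau_{k+l}\le x)\le e^{x-cl}$;*

*(d) under $R$, the joint law of $U$ and the output on $[0,m_2n+1]$ is within $C\rho_n$ of the corresponding law in $\mathcal N(\mathbf t)$ for mode N, and in $\mathcal Z(\mathbf t)$ for mode Z.*

We compare other laws with $R$ through a discrete form of the Hellinger process bound of Kabanov, Liptser and Shiryaev (1986).

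**Lemma 4.1.** *Let $Q$ and $R$ have the same marginal for $U$, and mutually absolutely continuous conditional laws $Q_i,R_i$ of $\omega_i$ given $\mathcal F_{i-1}$. Then*
$$\|Q-R\|\le5\Big(\mathbb E_R\sum_ih^2(R_i,Q_i)\Big)^{1/2}.$$

If $Q_i=R_{p_i,\ell_i}$, define the *error* of cycle $i$ as $e_i=|\ell_i-\lambda_i|$. If $Q_i=G_{p_i,\beta^i}$, define it as $e_i=\sup_{v\le\tau_i}|\beta^i_v-2\sqrt{\lambda_i}|$. In both cases Lemma 4.1, Propositions 4.1 and 4.2(a), Jensen's inequality and (4.2) give
$$\|Q-R\|^2\lesssim\rho_n^2+\sum_{i\le K}\|e_i\|_4^2. \tag{4.3}$$

The main difficulty is that the two clocks drift apart: after $i$ cycles a converter has used $S_i$ units of data but has received $T_i$ units. The next proposition resolves this.

**Proposition 4.3.** *Let $m=\lceil\sqrt n\rceil$. There are converters $\Phi$ in mode N and $\Psi$ in mode Z, not depending on $\lambda$ or $\mathbf t$, with the following property. For inputs as in Theorem 2.1, the conditional laws of their outcomes have the form $G_{p_i,\beta^i}$ and $R_{p_i,\ell_i}$ respectively, and*
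$$\sum_{i\le K}\|e_i\|_4^2\lesssim\rho_n^2.$$

**Proof of Theorem 2.1.** By Proposition 4.3 and (4.3), the law of $(U,\omega_1,\dots,\omega_K)$ is within $C\rho_n$ of $R$. Now apply Proposition 4.2(d). ∎

**Proof of Theorem 2.2.** Write $\mathcal N=\mathcal N(\mathbf t)$ and let $m=\lceil\rho_n^{-2}\rceil$.

*Construction.* The first $m$ units of exposure at $t=0$ give a sufficient statistic $\zeta\sim N(2\sqrt{\lambda(0)},1/m)$. Let $\xi$ be the projection of $\zeta_+^2/4$ onto $[a,b]$, and adjoin $\zeta$ to $U$. We call the later observations, on their own operational time scale, the *stream*. Its first $A_0=m$ units are also taken at $t=0$.

Run mode N directly on the stream, so that cycle $i$ reads it over $(S_{i-1},S_i]$. The cycle writes a virtual path $\tilde{\mathsf N}$ on $(i-1,i]$. This determines $t_u(U,\tilde{\mathsf N})$ there, and hence a virtual exposure $\tilde Y$ on $(t_{i-1},t_i]$. On that interval use the exposure $Y'=d_i\tilde Y$, where
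$$d_i=1-\rho_n\operatorname{sign}(D_{i-1}),\qquad A_i=A_{i-1}+d_i,\qquad D_i=A_i-S_i-m.$$
The stream then has length $A_i$. The rule is predictable as long as $S_i\le A_{i-1}$. If a cycle exhausts the available stream, declare a failure, write no more points and use $Y'=\tilde Y$ from then on. This defines $\mathcal Z'$. For the analysis, continue the construction at $t=1$ until cycle $K$.

*The backlog.* By Proposition 4.2(b) with $q$ large and a union bound, outside an event of $R$-probability $O(n^{-4})$,
$$\Big|\sum_{k<r\le i}(\tau_r-1)\Big|\le\rho_n^{-1/4}\Big(\sqrt{i-k}+\frac{i-k}{\sqrt M}\Big)\qquad\text{for all }k<i\le K.$$
If $D_i>0$, sum the increments of $D$ from the last index $k<i$ with $D_k\le0$. Argue symmetrically if $D_i<0$. Since $\rho_n^{-1/4}M^{-1/2}\le\rho_n/2$ by (4.1), we obtain
$$|D_i|\le2+\max_{l\ge0}\big(\rho_n^{-1/4}\sqrt l-\rho_nl/2\big)\le2+\rho_n^{-3/2}\le m/4.$$
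Also $\tau_i\le m/4$. Outside the exceptional event there is therefore no failure, and $A_i-S_i\le2m$ for all $i$.

Let $Q$ be the law of the outcomes when, from the moment of a failure onwards, each cycle $i$ is supplied with a Brownian motion of drift $2\sqrt{\lambda_i}$. Calendar time is $2/(m_1n)$-Lipschitz in stream position, and equals $t_{i-1}$ at position $A_{i-1}$. Hence
$$e_i\lesssim\min\{1,(|A_{i-1}-S_{i-1}|/n)^s\},\qquad\sum_i\|e_i\|_4^2\lesssim n(m/n)^{2s}+n^{-1}\lesssim\rho_n^2.$$
By (4.3), $\|Q-R\|\lesssim\rho_n$. In particular, failure has probability $O(\rho_n)$. Proposition 4.2(d) shows that $(U,\tilde{\mathsf N})$ simulates $\mathcal N$ with error $O(\rho_n)$. This proves $\delta(\mathcal Z',\mathcal N)\lesssim\rho_n$ and the assertion about $\tilde Y$.

*The reverse kernel.* Let $I=\lceil\sigma\rceil$. Outside an event of probability $O(\rho_n)$, the observed path and the exposure in $\mathcal Z'$ are determined by $(U,\zeta,\omega_1,\dots,\omega_I)$ and an unread piece of stream of length at most $2m$. The path and the exposure form a sufficient statistic. Starting from an observation of $\mathcal N$, consider four operations:

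1. Draw $\zeta$ from its true law.
2. Extend $\mathsf N$ over $(\sigma,I]$ at rate $\lambda(1)$.
3. Compute the counts, marks and pilots, and draw the rest of each $\omega_i$ from $G_{p_i,2\sqrt{p_i}}(\cdot\mid X_i)$.
4. Draw the unread piece with its true drift. If the outcomes imply a failure or a piece longer than $2m$, return a fixed value instead.

Under $R$ in mode N, $p_i$ and $\lambda_i$ depend only on $U$, $\zeta$ and the output. Operation 3 therefore uses the exact conditional law given these variables. By Proposition 4.2(d) and the bound on $\|Q-R\|$, the four operations simulate $\mathcal Z'$ with error $O(\rho_n)$.

Only operations 1, 2 and 4 involve $\lambda$. They involve $O(m)$ units of exposure, all within calendar distance $O(m/n)$ of $0$ or $1$. Estimate $\lambda(0)$ and $\lambda(1)$ by $(n/M)\int dN_t/Y_t$, integrated over $[0,M/n]$ and $[1-M/n,1]$ respectively and projected onto $[a,b]$. The mean squared errors are $O(1/M)$. Substituting these estimates costs a Kullback–Leibler divergence of order
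$$m\big(M^{-1}+(m/n)^{2s}\big)\lesssim m/M\lesssim\rho_n^2.$$
The resulting kernel does not depend on $\lambda$, so $\delta(\mathcal N,\mathcal Z')\lesssim\rho_n$. ∎

**Proof of Corollary 3.1.** Split the data into two independent copies with exposure $Y/2$, by thinning or by adding and subtracting Gaussian noise. A local average over $[0,M/n]$ from a copy of either type estimates $\lambda(0)$ with error $O(M^{-1/2})$ in every $L^q$, so it satisfies (2.1).

Convert the second copy, taking the first as $U$. The resulting pair is within $C\rho_n$ of an independent pair with one copy of each type. Now convert the first copy, taking the converted one as $U$, and add the two results. This works in both directions.

The same argument turns converters of error $\varepsilon_n$ into off-line kernels of error $2\varepsilon_n$. Rescale so that $a<1<b$ and take a constant exposure. The quoted lower bound gives $\varepsilon_n\gtrsim\rho_n$. For $s\le1/2$, apply the argument to $\mathcal H^{1/2}\subseteq\mathcal H^s$, where (2.1) is still attainable. ∎

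**Proof of Corollary 3.2.** (i) Let $n'=\lfloor n_0/m_2\rfloor$. Predictable thinning of the first stage simulates $\mathcal N_{n'}$ exactly. The simulated exposure divided by $n'$ is $0$-accurate.

Represent $\mathcal N_n$ as $N=N^1+N^2$. Here $N^1$ is Poisson with intensity $n_0\lambda$, and $N^2$ has intensity $(Y-n_0)\lambda$ and is built by thinning an independent Poisson measure. This intensity remains valid conditionally on all of $N^1$. The likelihood is unchanged, so observing both components gives an equivalent experiment.

Use $N^1$ as the common first stage. From it compute $\hat y$ and a histogram $\hat\lambda$ with bin width of order $n^{-1/(2s+1)}$, projected onto $[a,b]$. Then $\mathbb E\int|\hat\lambda-\lambda|^4\lesssim\epsilon_n^4$, where $\epsilon_n=n^{-s/(2s+1)}$.

Condition on $U$, $N^1$ and $\hat y$. We must pass from an exposure $E$ to an exposure $E'$, where one is $Y-n_0$ and the other is $n\hat y-n_0$. Keep each point with probability $\min(1,E'/E)$, and add points at rate $(E'-E)_+\hat\lambda$. The output has intensity
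$$E'\lambda+(E'-E)_+(\hat\lambda-\lambda)\ \ge\ an_0.$$

If $E'=Y-n_0$, this intensity is a functional of the output, and we take the divergence of the target law from the simulated law. If $E=Y-n_0$, we take the divergence in the other order. In that case the intensity in the output's own filtration is a conditional expectation of the displayed one, and Jensen's inequality applies. Both divergences are at most a constant times
$$n\,\mathbb E\Big[\int(Y/n-\hat y)^2(\hat\lambda-\lambda)^2\ \Big|\ U,N^1,\hat y\Big],$$
computed under the Aalen law.

By accuracy, there is a function $\chi(\hat y)\in[0,1]$, depending on $\lambda$, with $\mathbb E(1-\chi)\le\pi_n$ and $\mathbb E[\chi\int|\hat y-y_\lambda|^4]\lesssim v_n^4$. Pinsker's and the Cauchy–Schwarz inequalities bound the unconditional error by $\pi_n+C\sqrt n\,v_n\epsilon_n=\pi_n+C\eta_n$. For monotone intensities, bins of width $n^{-2/3}$ give $\epsilon_n=n^{-1/6}$.

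(ii) Let $\Gamma_1$ (Poisson to Gaussian) and $\Gamma_2$ (Gaussian to Poisson) be the first-stage kernels from Corollary 3.1. Let $\hat y^P$ be the $0$-accurate estimator from (i). Then $\hat y^P\circ\Gamma_2$ is $O(\rho_n)$-accurate, and so is $\hat y\circ\Gamma_1$ for any $\hat y$ as in the statement.

The kernels of Corollary 3.1 depend measurably on the exposure. Applying them conditionally to the second stage gives
$$\delta\big(\mathcal P_n(\hat y\circ\Gamma_1),\mathcal G_n(\hat y)\big)\lesssim\rho_n,\qquad\delta\big(\mathcal G_n(\hat y^P\circ\Gamma_2),\mathcal P_n(\hat y^P)\big)\lesssim\rho_n.$$
In view of (i), it remains to compare the Gaussian experiments built on two $O(\rho_n)$-accurate estimators. Let $E,E'$ be their second-stage exposures, and let $\hat\mu$ be a first-stage histogram estimator of $\mu=2\sqrt\lambda$. Set
$$dZ'=\hat\mu E'\,dt+\sqrt{E'/E}\,(dZ-\hat\mu E\,dt).$$
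The conditional divergence from the target is $\frac12\int(\sqrt E-\sqrt{E'})^2(\hat\mu-\mu)^2$. As in (i), this gives an error $O(\eta_n+\rho_n)$.

(iii) Take $\Theta=\mathcal H^s$, $m_1=1$, $m_2=2$, $Y\equiv n(1+v_n)$ and $y_\lambda=\hat y=1$. By Corollary 3.1, it suffices to separate the white noise experiments with exposures $n$ and $n(1+v_n)$.

Let $D=\lceil n^{1/(2s+1)}\rceil$. Put independent uniform signs in $2\sqrt\lambda=\sqrt a+\sqrt b+\sum_{k\le D}\pm\psi_k$, where the $\psi_k$ are disjoint smooth bumps of width $1/D$ with $n\int\psi_k^2=c^2$. For small $c$, these intensities lie in $\mathcal H^s$. Let $\pi(x)=\mathbb P(N(0,1)>x)$. The loss is $1$ if more than $D\pi(c)$ signs are guessed wrongly, and $0$ otherwise.

The signs are independent under the posterior, so coordinatewise guessing is a Bayes rule. Its number of errors is binomial with $D$ trials and probability $\pi(c)$ or $\pi(c\sqrt{1+v_n})$. Since $v_n\sqrt D\to1$, the central limit theorem shows that the Bayes risks tend to $1/2$ and to a strictly smaller number. ∎

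## 5 Auxiliary results

**Proof of Proposition 4.2.** (a) The error of the average defining $p_i$ has three parts.

- The copies of $\xi-\lambda_1$ contribute at most $C(m/M_i)m^{-1/2}\le CM_i^{-1/2}$ in $L^q$. They occur only when $i\le M$.
- The martingale differences $X_r-\lambda_r$ contribute $O(M_i^{-1/2})$, by Burkholder's inequality.
- The bias is at most $C((T_{i-1}-T_{(i-1-M)_+})/n)^s$. Its norm is $O((M/n)^s)=O(M^{-1/2})$, by Proposition 4.1.

(b) Write $\tau_r-1$ as a martingale difference plus its conditional mean. By the Doob and Burkholder inequalities, the martingale part contributes $O(\sqrt{l+1})$. By Proposition 4.1 and (a), the conditional mean has norm $O(r^{-1/2}+M^{-1/2})$. Sum this over at most $l+1$ consecutive indices.

(c) Iterate $\mathbb E[e^{-\tau_r}\mid\mathcal F_{r-1}]\le e^{-c}$ and apply Markov's inequality.

(d) In mode N, the output under $R$ has intensity $\lambda_i$ on $(i-1,i]$. This differs from $\lambda(t_u)$ by $O(n^{-s})$, so the divergence is $O(n^{1-2s})=O(\rho_n^2)$.

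In mode Z, cut the true process of $\mathcal Z(\mathbf t)$ into successive cycles with pilots $p_i$. The outcomes have conditional laws $G_{p_i,\beta^i}$, where $\beta^i_v=2\sqrt{\lambda(t_{T_{i-1}+v})}$. Thus $e_i\lesssim(\tau_i/n)^s$. Inequality (4.3), which uses only part (a), shows that their law is within $C\rho_n$ of $R$. Finally, (c) gives $R(T_K<m_2n+1)\le e^{-n}$ when $C_0$ is large. ∎

**Proof of Proposition 4.3.** The idea is that over $2^j$ cycles the clocks separate by about $2^{j/2}$. We therefore draw a fraction of roughly $2^{-j/2}$ of each observation from data of age $2^j$. The fractions are added together before use, so the bias is roughly $\sum_j2^{-j/2}(2^j/n)^s$. The largest scale dominates this sum exactly when $s>1/2$.

*Step 1: parcels.* A *parcel* of volume $v$ and rate $\beta$ is a $\mathrm{Poisson}(v\beta)$ variable in mode Z, and an $N(v\beta,v)$ variable in mode N.

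Without knowing $\beta$, we can split a parcel into independent parcels of the same rate and prescribed volumes, by thinning or with a Brownian bridge. Adding independent parcels gives a parcel whose rate is the volume-weighted mean of their rates. A *blank* is a parcel of rate $0$, which can be simulated.

Put $g(x)=x$ in mode Z and $g(x)=2\sqrt x$ in mode N. After cycle $i$ has written the output on $(T_{i-1},T_i]$, the converter collects the input increment over that interval. The design on that interval is already determined. The increment is therefore a parcel of volume $T_i-T_{i-1}$, whose rate is the average of $g(\lambda(t_u))$ over the interval. We say that it is *delivered at reading time $S_i$*.

*Step 2: the store.* Let $\gamma=(3+2s)/8$, so that $1/2<\gamma<s$ and $\gamma\le5/8$. Define
$$r_j=\min\{1,M^{\gamma-1/2}2^{-\gamma j}\}\quad(0\le j\le J+1),\qquad w_j=r_j-r_{j+1}.$$
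Then $r_0=1$ and $r_{J+1}\le M^{-1/2}$.

A *block of scale $j$*, for $0\le j\le J$, is an interval $(k2^j,(k+1)2^j]$ of reading time, with $k\ge0$ an integer. At the end of each block $\mathsf B$, treating smaller scales first, do the following.

1. Form its *pool*. For $j=0$, add the parcels delivered in $\mathsf B$. For $j\ge1$, add the surpluses of the two halves of $\mathsf B$.
2. Set aside volume $2^jw_j$ from the pool. If the pool is too small, complete this amount with a blank, whose volume we call $F_{\mathsf B}$. What remains of the pool is the *surplus*.
3. Split the amount set aside into $2^j$ equal parts, one for each unit interval of the next block of scale $j$.

The parts for the first block of each scale are blank. *Ration $k$* is the sum of the parts assigned to $(k-1,k]$ and a blank of volume $r_{J+1}$. It has volume $1$ and uses only parcels delivered by reading time $k-1$. Let $\bar g_k$ be its rate and $f_k$ its total blank volume.

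Let $\operatorname{vol}(\mathsf B)$ be the volume delivered in $\mathsf B$. By induction on $j$, the pool has volume at least $\operatorname{vol}(\mathsf B)-2^j(1-r_j)$. Hence
$$F_{\mathsf B}\le\big(2^j-\operatorname{vol}(\mathsf B)-2^jr_{j+1}\big)_+. \tag{5.1}$$

*Step 3: the converters.* In mode Z, let $X_i$ be ration $i$ plus an independent $\mathrm{Poisson}(f_ip_i)$ variable. Then draw $\omega_i$ from $G_{p_i,2\sqrt{p_i}}(\cdot\mid X_i)$.

In mode N, interpolate ration $k$ by a Brownian bridge over $(k-1,k]$, and concatenate these pieces. Cycle $i$ reads this path from time $S_{i-1}$ onwards, adding the drift $f_kg(p_i)$ while it is in $(k-1,k]$. On the null event that a cycle never ends, nothing more is written.

In both modes, cycle $i$ uses only the input on $[0,T_{i-1}]$. So both maps are converters.

To identify the conditional laws, let $\mathcal A_k$ be generated by $U$, the first $k$ rations with their bridges, and the auxiliary draws made by the cycles up to reading time $k$. It determines the volumes and rates of all parcels delivered by that time. We claim that, given $\mathcal A_k$, the parcels in store are independent with their nominal laws.

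This follows by induction on $k$. Splitting and adding preserve the property, because the prescribed volumes are $\mathcal A_k$-measurable. Using ration $k+1$ reveals one of the independent parcels, and the outcomes completed in $(k,k+1]$ involve no other stored parcel. The corresponding input increments are generated after those outcomes are known. They are therefore conditionally independent of one another and of the store. This proves the claim.

In mode Z it follows that $\omega_i$ has conditional law $R_{p_i,\ell_i}$, with $\ell_i=\bar g_i+f_ig(p_i)$. In mode N, the concatenated path is a Brownian motion with drift $\bar g_k$ on $(k-1,k]$, and $S_{i-1}$ is a stopping time. So $\omega_i$ has conditional law $G_{p_i,\beta^i}$, where $\beta^i=\bar g_k+f_kg(p_i)$ while ration $k$ is being read.

These quantities are convex combinations of values in $g([a,b])$. For fixed $\lambda$ and $\mathbf t$, they are functions of $U$ and the outcomes alone. We can therefore estimate them under $R$.

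*Step 4: a pathwise bound.* Define
$$\nu_{ij}=\#\{1\le l<i:S_l>S_{i-1}-2^{j+1}\},\qquad\Xi_{ij}=1+H_i(\nu_{ij}).$$
Suppose that cycle $i$ uses ration $k$, so that $S_{i-1}<k$ and $k-1<S_i$. If $k>2^j$, the part of scale $j$ comes from a block $\mathsf B=(x,x+2^j]$ with
$$x>S_{i-1}-2^{j+1},\qquad x+2^j<S_i.$$
Its non-blank content was thus collected over $(T_{i-1-\nu_{ij}},T_{i-1}]$.

We also have $2^j-\operatorname{vol}(\mathsf B)\le\Xi_{ij}$. In mode Z, the left side equals $\sum_{l\in\mathsf B}(1-\tau_l)$, so this is immediate. In mode N, let $l_1$ and $l_2$ be the first indices with $S_{l_1}>x$ and $S_{l_2}>x+2^j$. Then $i-\nu_{ij}\le l_1\le l_2\le i$, $\operatorname{vol}(\mathsf B)=l_2-l_1$ and $2^j\le\tau_{l_1}+\dots+\tau_{l_2}$, which gives the bound.

The scales with $2^j\ge k$ contribute blank volume at most $M^{\gamma-1/2}k^{-\gamma}$. The scales with $r_{j+1}=1$ have $w_j=0$. By (5.1), it follows that $f_k\le f_i^*$, where
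$$f_i^*=M^{-1/2}+M^{\gamma-1/2}(1\vee S_{i-1})^{-\gamma}+\sum_{j\le J:\ r_{j+1}<1}2^{-j}\big(\Xi_{ij}-2^jr_{j+1}\big)_+.$$
Consequently,
$$e_i\lesssim\sum_{j\le J}w_j\Big(\frac{T_{i-1}-T_{i-1-\nu_{ij}}}n\Big)^s+f_i^*\,|p_i-\lambda_i|. \tag{5.2}$$

*Step 5: moments.* In mode Z, $\nu_{ij}\le2^{j+1}$. In mode N, Proposition 4.2(c) gives $R(\nu_{ij}>l)\le\exp(2^{j+1}-cl)$. In both modes, $\nu_{ij}/2^j$ therefore has uniformly exponential tails, and
$$\|T_{i-1}-T_{i-1-\nu_{ij}}\|_q\lesssim2^j.$$
Since $\gamma<s$, the first term of (5.2) has $L^4$ norm at most a constant times
$$M^{\gamma-1/2}n^{-s}\sum_{j\le J}2^{(s-\gamma)j}\lesssim M^{-1/2}(M/n)^s\lesssim M^{-1}.$$

Next, since $2^j\le M$, Proposition 4.2(b) yields
$$\|H_i(\nu_{ij})\|_q\le\sum_{l\ge1}\|H_i(l2^j)\|_{2q}\,R\big(\nu_{ij}\ge(l-1)2^j\big)^{1/(2q)}\lesssim2^{j/2}.$$
When $r_{j+1}<1$, we have $2^jr_{j+1}=2^{-\gamma}2^{j/2}(M/2^j)^{\gamma-1/2}$. Choose $q\ge1/(\gamma-1/2)$ and use $(\Xi-x)_+\le\Xi^{q+1}/x^q$. This gives
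$$2^{-j}\big\|(\Xi_{ij}-2^jr_{j+1})_+\big\|_8\lesssim2^{j/2}/M,$$
and these terms sum to $O(M^{-1/2})$. Proposition 4.2(c) also gives $\|(1\vee S_{i-1})^{-\gamma}\|_8\lesssim i^{-\gamma}$. Therefore
$$\|f_i^*\|_8\lesssim M^{-1/2}+M^{\gamma-1/2}i^{-\gamma}.$$

By (5.2), Proposition 4.2(a) and $m\le M_i\le M$,
$$\|e_i\|_4\lesssim M_i^{-1}+m^{-1/2}M^{\gamma-1/2}i^{-\gamma}.$$
Since $2\gamma>1$, (4.2) gives
$$\sum_{i\le K}\|e_i\|_4^2\lesssim\rho_n^2+M^{2\gamma-1}/\sqrt n.$$
Finally, $M^{2\gamma+1}\le M^{9/4}\lesssim n^{3/2}$. The last term is therefore $O(n/M^2)=O(\rho_n^2)$. ∎

## 6 Appendix

**Proof of Proposition 4.1.** A Brownian motion with bounded drift leaves a bounded interval almost surely. Girsanov's theorem therefore gives the mutual absolute continuity of the laws $G_{p,\beta}$.

Under $R_{p,p}=G_{p,2\sqrt p}$, Brownian scaling gives $\mathbb E[\tau^q\mid\kappa]\lesssim\kappa^{2q}$. The density
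$$\frac{dR_{p,\ell}}{dR_{p,p}}=(\ell/p)^Xe^{p-\ell}$$
is positive, has bounded moments of each positive and negative order, and has variance $e^{(\ell-p)^2/p}-1$. The first two bounds follow by the Cauchy–Schwarz inequality. The same inequality bounds $\mathbb E\tau$ away from zero under $R_{p,\ell}$. The Paley–Zygmund inequality then gives $\mathbb Ee^{-\tau}\le e^{-c}$.

The distance $h^2(R_{p,\ell},R_{p,\ell'})$ equals the distance between the two Poisson laws, which is at most $(\sqrt\ell-\sqrt{\ell'})^2$.

Write $\sqrt\ell=\sqrt p\,(1+z)$, so that $1+z$ lies in a fixed compact subset of $(0,\infty)$. By Girsanov's theorem,
$$\log\frac{dG_{p,2\sqrt\ell}}{dR_{p,p}}=2z(X-p)-2pz^2\tau.$$
Hence
$$\Lambda:=\log\frac{dG_{p,2\sqrt\ell}}{dR_{p,\ell}}=2X\{z-\log(1+z)\}+pz^2(1-2\tau).$$
It follows that $|\Lambda|\lesssim z^2(1+X+\tau)$ and $\Lambda\le C(1+X)$. In particular, $e^\Lambda$ has bounded moments of every positive order under $R_{p,\ell}$. Therefore
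$$h^2(R_{p,\ell},G_{p,2\sqrt\ell})\le\mathbb E[\Lambda^2(1+e^\Lambda)]\lesssim z^4.$$
Bounding $h^2$ by the Kullback–Leibler divergence also gives
$$h^2(G_{p,2\sqrt\ell},G_{p,\beta})\le\tfrac12\,\mathbb E\Big[e^\Lambda\tau\sup_{v\le\tau}|\beta_v-2\sqrt\ell|^2\Big].$$
The Cauchy–Schwarz and triangle inequalities complete the proof. ∎

**Proof of Lemma 4.1.** Let $x_i=(dQ_i/dR_i)^{1/2}-1$, $h_i^2=h^2(R_i,Q_i)$ and $H=\mathbb E_R\sum_ih_i^2$. Under $R$, given $\mathcal F_{i-1}$, the variable $x_i$ has mean $-h_i^2/2$ and second moment $h_i^2$. Hence $\mathbb E_R|\sum_ix_i|\le\sqrt H+H/2$.

Put $\Pi=\prod_i(1+x_i)$. If every $x_i\ge-1/2$, then $\log(1+x)\ge x-x^2$ gives
$$1-\Pi\le-\log\Pi\le\Big|\sum_ix_i\Big|+\sum_ix_i^2.$$
Otherwise $1-\Pi\le1\le4\sum_ix_i^2$. Thus
$$\|Q-R\|=\mathbb E_R(1-\Pi^2)_+\le2\,\mathbb E_R(1-\Pi)_+\le2\sqrt H+9H.$$
This is at most $5\sqrt H$ if $\sqrt H\le1/3$. For larger $H$ the bound is trivial. ∎
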